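# One Finite Neural Network for Every Dimension, and the Exponential Price of Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract**

For each input dimension, a fixed ReLU network is known to approximate every continuous function when it is iterated. We remove the dependence on the dimension, and we determine what it costs to replace approximation by equality. We construct a **single finite** network that reads the coordinates of its input one at a time, cyclically, and has two properties in every dimension $d$:

- **Uniform approximation.** It approximates every continuous function on $[0,1]^d$ in $d+1$ passes over the input, with a slowdown of $O(d)$ relative to a universal Turing machine. The number of passes is optimal up to a constant factor.
- **Exact universality.** It reproduces every ReLU network with dyadic weights and size $s$, at every real point of the cube, in $(2d)^{O(d)}s^{O(1)}$ steps.

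Our main result is that this exponential factor is unavoidable. We exhibit a network with $O(d^2)$ neurons whose function requires $2^{\Omega(d/w)}$ neurons in any network of width $w$. This holds even with arbitrary real weights, unbounded depth and access to the whole input at every layer, and even if only the sign of the output must be correct. The same unconditional time–space tradeoff holds for linear programming feasibility.

**2012 ACM Subject Classification** Theory of computation → Models of computation; Theory of computation → Circuit complexity; Computing methodologies → Neural networks

**Keywords and phrases** Formal neural networks, Universality, Time–space tradeoffs, Lower bounds

## 1 Introduction

A universal Turing machine is one finite object for inputs of all lengths. It returns exactly the result of the machine it simulates, and it does so with little loss of time. We ask whether a neural network working on real numbers can have these three properties.

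Bournez, Cohen and Wurm [5] showed that, for each $d$, the iterates of one ReLU network approximate any continuous function on $[0,1]^d$ whose name is placed in the initial state. They also related the number of iterations to Turing time. Two differences with a universal machine remain. Their network depends on $d$, because the input is part of its state. Moreover, for piecewise affine targets, equality is guaranteed only on dyadic inputs, after a time that grows with the precision of the input.

A network that receives its input only once needs width larger than $d$ [11]. We therefore give the network what a Turing machine has, namely a read-only input to which it can return.

**What is known about approximation by fixed networks.** Repeated composition of a block of fixed size was studied in [26]. Convergence along the whole trajectory was obtained in [1], and optimal rates on smoothness classes in [13]. Turing completeness at small width is treated in [6]. In these works the state contains the input, so no single network serves all dimensions.

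**What is known about trading width for depth.** Lu et al. [17] asked whether some wide networks can be imitated by narrow ones only at very large depth. Vardi, Yehudai and Shamir [25] showed that width $O(d)$ and polynomial depth suffice for approximation on most inputs. The exact narrow representations of [10, 25] can have exponential depth, and those of [22] start from shallow networks.

Lower bounds for ReLU networks often count linear regions [24]. Such a count cannot separate widths exponentially, because constant width already allows a number of regions exponential in the size. For Boolean decision problems, the known time–space tradeoffs for branching programs are far from exponential; see [3].

**Our results.** One finite network approximates efficiently in all dimensions. The same network is exactly universal, in polynomial time for each fixed dimension. No finite network is exactly universal in time polynomial in the dimension. The obstruction has nothing to do with finiteness or with weight sharing: it applies to every ReLU computation with $o(d/\log d)$ real numbers of memory.

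## 2 Our contributions

Norms are sup norms unless indicated otherwise. A network is *dyadic* if all its weights and biases are dyadic rationals. Our starting point is the following statement.

▶ **Theorem 1** ([5]). *For each $d$ there is a ReLU network $\mathbf{NN}$ on $[0,1]^{d+2}$ with the following property. For every continuous $f:[0,1]^d\to[0,1]^d$ and every $\epsilon=2^{-p}$, the first $d$ coordinates of some iterate of $\mathbf{NN}$, started at $(x,\langle f\rangle,\epsilon)$, are within $\epsilon$ of $f(x)$ for all $x$.*

We use the following model.

▶ **Definition 2** (Reader). *A* reader *with $w$ registers is a continuous map $R:\mathbb R^w\times\mathbb R\to\mathbb R^w$. On input $x\in[0,1]^d$, it starts from a state $s_0$ independent of $x$, with its head at $i_0=1$, and evolves by*
$$s_{t+1}=R(s_t,x_{i_t}).$$
*The last coordinate of $s_{t+1}$ must be $0$ or $1$ for every $x$. When it is $1$, the head moves to the next coordinate. A move from $d$ back to $1$ starts a new* pass. *The output is the first coordinate of the state. A* ReLU reader *is a reader computed by a ReLU network.*

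**One network for all dimensions.** Fix a universal multitape Turing machine. A word $\alpha$ *describes* $f:[0,1]^d\to[0,1]$ *with accuracy $\epsilon$, resolution $K$ and time $t$* if the following holds. Given $\alpha$ and a point $y\in[0,1]^d\cap2^{-K}\mathbb Z^d$, the machine returns within $t$ steps a dyadic number in $[0,1]$ that is $\epsilon$-close to $f(x)$ whenever $\|x-y\|\le2^{-K}$. We always take $t\ge|\alpha|+d(K+\log_2 d+1)$. Every continuous function has descriptions of every accuracy, since $\alpha$ may contain a table.

▶ **Theorem 3** (Main theorem 1: Approximation in every dimension). *There is a dyadic ReLU reader $\mathbf U$ with the following property. Let $d\ge1$, and let $\alpha$ describe $f:[0,1]^d\to[0,1]$ with accuracy $\epsilon$, resolution $K$ and time $t$. Started on a code of $(\alpha,d,K,t)$, the reader $\mathbf U$ halts after $d+1$ passes and $O(dt)$ steps. Its output is within $\epsilon$ of $f(x)$ for every $x\in[0,1]^d$.*

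The code occupies one register, and halting means that the state no longer changes. The network and the implied constant are independent of $d$. No choice of activation function can substantially reduce the number of passes.

▶ **Proposition 4** (Passes versus registers). *Let $d\ge2$ and $h=\lfloor d/2\rfloor$. If a reader with $w$ registers approximates $\max_{i\le h}|x_i-x_{h+i}|$ with error less than $1/2$ in $k$ passes, then $(2k-1)w\ge h$. Conversely, for each $r$, a ReLU reader with $O(r)$ registers achieves the approximation of Theorem 3 in $\lceil(d+1)/r\rceil$ passes.*

**Exact universality.** The error can be removed altogether.

▶ **Theorem 5** (Main theorem 2: Exact universality). *The reader $\mathbf U$ can be chosen to have also the following property. Let $N$ be a dyadic ReLU network of binary size $s$ that maps $[0,1]^d$ to $[0,1]$. Started on a code of $N$, the reader $\mathbf U$ halts after $(2d)^{O(d)}s^{O(1)}$ steps, and its output equals $N(x)$ for every real $x\in[0,1]^d$.*

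Some restriction on the weights of $N$ is necessary. The slopes produced by a fixed ReLU reader lie in the ring generated by its weights, and a finitely generated subring of $\mathbb R$ does not contain $\mathbb Q$.

**The price of exactness.** We prove the lower bound in a much more liberal model.

▶ **Definition 6** (Circuit, memory). *A* circuit *with $T$ gates computes*
$$g_t=\mathrm{ReLU}(p_t),\qquad p_t=a_t\cdot x+b_t+\sum_{u<t}c_{tu}g_u\qquad(1\le t\le T),$$
*with arbitrary real coefficients. Its output $G(x)$ is any affine function of $x,g_1,\dots,g_T$. It has* memory *at most $w$ if, for every $\tau$, the matrix $(c_{tu})_{t>\tau,\,u\le\tau}$ has rank at most $w$. It* decides *a set $Z$ on a domain if, on that domain, $G(x)\le0$ exactly when $x\in Z$.*

For example, consider a layered network of width $w$ in which each layer sees the previous layer and the whole input. It has memory at most $2w$.

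Define $F_1(x_1)=|x_1|$ and
$$F_d(x_1,\dots,x_d)=F_{d-1}\big(|x_1|-x_d,\ \dots,\ |x_{d-1}|-x_d\big).$$
This is a network with $d$ hidden layers, $d(d+1)$ neurons and weights in $\{0,\pm1\}$. Let $Z_d$ be its zero set. Let also
$$\mathcal L_d=\Big\{x\in\mathbb R^d:\ \exists\,\lambda_1,\dots,\lambda_{2d}\ge0\ \text{ with }\ \sum_{j=1}^{2d}j^{\,i-1}\lambda_j=x_i\ \text{ for }1\le i\le d\Big\}.$$
Deciding $\mathcal L_d$ is linear programming feasibility with a fixed $d\times 2d$ matrix.

▶ **Theorem 7** (Main theorem 3: Exponential time–space tradeoff). *Let $d\ge2$ and $w\ge1$. A circuit with memory at most $w$ that decides $Z_d$ on a neighbourhood of the origin has at least*
$$(5/4)^{\frac{d-1}{8w}-2}$$
*gates. The same holds for $\mathcal L_d$, with $\lfloor(d-1)/2\rfloor$ in place of $d-1$.*

▶ **Corollary 8.** *Every fixed ReLU reader, with any real weights and any choice of initial states, needs $2^{\Omega(d)}$ steps to compute $\min\big(1,F_d(x_1-\frac12,\dots,x_d-\frac12)\big)$ on $[0,1]^d$.*

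**Main technical contributions.** Both exact results concern inputs of the form $v_1+\theta v_2+\theta^2v_3+\cdots$, with $\theta$ arbitrarily small. A fixed number of steps cannot amplify the small terms to a visible size, so each term must be processed at its own scale. For Theorem 5, we show that all the scales can share four registers. For Theorem 7, we show that each group of $O(w)$ scales multiplies the work by a constant factor.

**Discussion.** Polynomial-size circuits for $F_d$ need memory $\Omega(d/\log d)$, and memory $4d$ suffices. For $\mathcal L_d$ and constant memory, the answer is $2^{\Theta(d)}$, since one can add up the violations of its at most $4^d$ facet inequalities.

In contrast, $\mathbf U$ approximates the function of Corollary 8 within $2^{-p}$ in time polynomial in $d$ and $p$. Exact computation is therefore exponentially more expensive than approximation with exponentially small error.

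Finally, a continuous operator on a compact set of functions is uniformly approximable by continuous functions of finitely many samples [8]. By Theorem 3, the single network $\mathbf U$ approximates these operators too, after rescaling the samples and the values to $[0,1]$.

## 3 Basic definitions and statements

A *network* is a feedforward ReLU network with an affine output layer. Its *binary size* is the length of its description, with weights written in positional binary notation, and is at least its number of inputs. Dyadic networks are closed under composition, dyadic affine combinations, $\max$ and $\min$. We write $\mathrm{clip}(y)=\max(-1,\min(y,1))$, applied coordinatewise.

The *homogenization* $R^{\mathrm h}(u,\rho)$ of a network $R(u)$ is obtained by multiplying every bias by a new input $\rho$. It is again a network, and
$$R^{\mathrm h}(\rho u,\rho)=\rho R(u)\quad(\rho>0),\qquad R^{\mathrm h}(0,0)=0.\tag{1}$$

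As in [21, 5], words are written over $\{1,3\}$, and the *code* of $a_1\cdots a_n$ is $\sum_i a_i4^{-i}$. It lies in $\{0\}$, $[\frac14,\frac12]$ or $[\frac34,1]$, according to whether the word is empty, starts with $1$, or starts with $3$.

▶ **Lemma 9** (Unrolling). *The head movements of a reader do not depend on $x$, and each state is continuous in $x$. If a ReLU reader has $w$ registers and $k$ neurons, its output after $T$ steps is computed by a circuit with $kT$ gates and memory at most $w+k$.*

**Proof.** Suppose that $i_t$ is constant and $s_t$ is continuous in $x$. Then $s_{t+1}$ is continuous. Its last coordinate takes values in $\{0,1\}$ on a connected set, so it is constant. This proves the first claim by induction.

Now unroll the steps, and cut the sequence of gates anywhere inside one step. The later gates depend on the earlier ones only through the state entering that step and the gates of that step. These are at most $w+k$ linear forms. ◀

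## 4 Programming with neural networks

We use a variant of the programming language of [5]. A *program* has a finite control, finitely many stacks and finitely many real registers $u$. Its instructions are:

- push a letter, or pop a stack and branch on the result;
- assign $u\leftarrow\mathrm{clip}(G(u,\xi))$, where $G$ is a dyadic network and $\xi$ is the number under the head;
- advance the head, or halt;
- *test* a register, that is, branch on its sign.

A run is *safe* if every tested register has absolute value at least $1/8$. A program without tests is *blind*. The runs of a blind program are all safe, and its control flow is independent of the real data.

Stacks simulate multitape Turing machines with constant slowdown, and they support recursion. By Horner's rule, a blind program can multiply a register exactly by a dyadic $c\in[-1,1]$ held on a stack, in time linear in the length of $c$.

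▶ **Lemma 10** (Compilation, after [21, 5]). *For every program there is a dyadic network $R$, with values in a cube $[-1,1]^w$, that performs one step of every safe run on encoded configurations.*

**Proof.** Encode a configuration by its registers, the codes of its stacks, a dyadic number for the control state ($0$ for the initial state), and the flag that advances the head.

There are finitely many cases, each given by a control state and the outcome of its branching, if any. The safe configurations of the different cases lie in pairwise disjoint closed dyadic boxes. For such a box $Q$, put $\chi_Q=\mathrm{ReLU}(1-2^c\operatorname{dist}(\cdot,Q))$. This is a dyadic network. For $c$ large enough, it equals $1$ on $Q$ and $0$ on the other boxes.

In each case the update is a dyadic network $G_Q$, because pushing or popping a known letter is an affine map. Take
$$R=\mathrm{clip}\Big(\sum_Q\max\big(-\chi_Q,\min(G_Q,\chi_Q)\big)\Big).$$
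◀

The reader $\mathbf U$ will be the compilation of a blind program. Its code is the initial content of one stack, and the first letter selects between Theorems 3 and 5. The next lemma lets a blind program run tests at any scale, without being disturbed when they fail.

▶ **Lemma 11** (Protected call at scale $\rho$). *Let $\mathcal Q$ be a program that does not use the head. There is a blind program that takes a word $\beta$, an integer $t\ge|\beta|$, and registers $\rho\in[0,1]$ and $u$, halts in $O(t)$ steps, and satisfies the following.*

1. *Suppose that $\rho>0$, that $\|u\|\le\rho$, and that $\mathcal Q$ runs safely on $(\beta,u/\rho)$ and halts within $t$ steps with registers $u'$. Then the result is $\rho u'$.*
2. *If $\rho=0$ and $u=0$, the result is $0$.*

**Proof.** Let $R$ be the compilation of $\mathcal Q$. Build $\rho$ times the code of $\beta$ by assignments $\sigma\leftarrow(\sigma+a\rho)/4$. Together with $u$ and zeros, this gives $\rho$ times the initial configuration of $\mathcal Q$, held in real registers. Apply the assignment $R^{\mathrm h}(\cdot,\rho)$ exactly $t$ times, and use (1). ◀

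Digits are extracted with the tent map $\Lambda(y)=1-|2y-1|$, as in [24, 25].

▶ **Lemma 12** (Reading digits). *Let $y\in[0,1]$ be at distance at least $\delta=2^{-K'}$ from $2^{-K}\mathbb Z$. A program can safely compute $\lfloor2^Ky\rfloor$ in $O(K+K')$ steps. It starts with a blind phase that appends $K$ letters to a word held in one register, and it does not use $y$ afterwards.*

**Proof.** Put $y_0=y$ and $y_{i+1}=\Lambda(y_i)$. Since $y_i\in\pm2^iy+\mathbb Z$, we have $|y_i-\frac12|\ge\delta$ for $i<K$. Suppose that $\sigma/\delta$ is the code of a word. Then the assignment
$$\sigma\leftarrow\tfrac14\Big(\sigma+2\delta+\max\big(-\delta,\min(y_i-\tfrac12,\delta)\big)\Big)$$
pushes the letter $3$ if $y_i>\frac12$, and the letter $1$ otherwise. Doing this for all $i<K$ is the blind phase.

Now double $\sigma$ exactly $K'$ times. Pop its letters by comparing it with $\frac18$ and $\frac58$, which are safe tests. If $y=0.b_1b_2\cdots$ in binary and $b_0=0$, then $y_i>\frac12$ exactly when $b_{i+1}\ne b_i$. The letters therefore determine $b_1,\dots,b_K$. ◀

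## 5 From real vectors to Turing machines in every dimension

We use shifted grids, a device familiar from Kolmogorov's superposition theorem [14]. In dimension one, two shifts and an error indicator appear in [5].

**Proof of Theorem 3.** Let $h=\lceil\log_2(d+1)\rceil$. In pass $j\in\{0,\dots,d\}$, when the head is on $x_i$, the program forms
$$y_{ij}=x_i/2+j2^{-K-1-h}\in[0,1].$$
It runs the blind phase of Lemma 12 on $y_{ij}$, with $K+1$ digits and $\delta=2^{-K-h-3}$. All coordinates use the same register $\sigma$. The program also computes the margin
$$\mu_{ij}=\tfrac12\Lambda^{K+2}(y_{ij})=\operatorname{dist}(2^Kx_i+j2^{-h},\mathbb Z),$$
and maintains in one register the confidence
$$\gamma_j=\min_i\ \min\big(1,\ 2^{h+2}\,\mathrm{ReLU}(\mu_{ij}-2^{-h-2})\big).$$
Multiplication by $2^{h+2}$ is done by clipped doublings. Each coordinate costs $O(K+h)$ steps.

At the end of the pass, the program makes a protected call at scale $1$, of length $O(t)$. The call decodes from $\sigma$ the grid point with coordinates $2^{-K}\lfloor2^Kx_i+j2^{-h}\rfloor$, runs the universal machine on it, and returns a value $a_j$. This grid point lies in $[0,1]^d$, within $2^{-K}$ of $x$. If $\gamma_j>0$, Lemma 12 applies to every coordinate, so $|a_j-f(x)|\le\epsilon$.

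The output is $\max_j\min(\gamma_j,a_j)$, maintained in one register. Every term is at most $f(x)+\epsilon$, including those with $\gamma_j=0$. For each $i$, at most one $j$ has $\mu_{ij}<2^{-h-1}$. There are $d$ coordinates and $d+1$ shifts, so some $j$ has $\gamma_j=1$. Its term is at least $f(x)-\epsilon$. ◀

**Proof of Proposition 4.** For the upper bound, treat $r$ shifts in each pass, using $r$ copies of $\sigma$ and $\gamma$.

The lower bound is a topological form of the information transfer argument of [2]. For $a,b\in[0,1]^h$, consider the input $(a,b)$, followed by a zero if $d$ is odd. The head crosses between the first $h$ coordinates and the others at most $2k-1$ times, at moments independent of the input. Let $\tau(a)$ be the list of states at these moments on input $(a,a)$. It is continuous in $a$.

Suppose that $(2k-1)w\le h-1$. The Borsuk–Ulam theorem, applied to the boundary of $[0,1]^h$, gives a boundary point $a$ such that $\tau(a)=\tau(b)$ for $b=(1,\dots,1)-a$. By induction on the crossings, the run on $(a,b)$ has this same list of states. Its output is thus the output on $(a,a)$ or the output on $(b,b)$. The target function is $0$ on these two inputs and $1$ on $(a,b)$, a contradiction. ◀

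## 6 Main Technical Statement 1: Proof of Theorem 5

Call $F:\mathbb R^m\to\mathbb R$ *conic of height $H$* if it is continuous and agrees at each point with some form $a\cdot u$, where $a\in\mathbb Z^m$ and $\|a\|_1\le H$. Such a function is positively homogeneous, because $F(\theta u)/\theta$ is continuous in $\theta>0$ and takes finitely many values.

Put $n=d+1$. For suitable integers $e,B\le s^{O(1)}$, the function $\Phi_0=2^eN^{\mathrm h}$ is conic of height $2^B$ on $\mathbb R^n$. It can be evaluated at integer points in polynomial time, and $N(x)=2^{-e}\Phi_0(x,1)$.

### 6.1 Removing one dimension

Finitely many digits of $u$ suffice to reduce the exact evaluation of $F(u)$ to a problem of smaller dimension. This idea comes from Meyer auf der Heide [18] and from Frank and Tardos [9]. We use a unimodular version, because a reader cannot divide.

▶ **Lemma 13.** *There is an absolute constant $\kappa$ with the following property. Let $1\le m\le n$, $b\ge1$ and $b'=n^\kappa b$. Let $F$ be conic of height $2^b$ on $\mathbb R^m$, and let $u\ne0$. Suppose we are given $b$ and a rational $\tilde u$ within $2^{-b'}$ of $u/\|u\|$.*

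*Then we can compute, in time polynomial in $b$ and the length of $\tilde u$, a vector $v\in\mathbb Z^m$ and a matrix $V\in GL_m(\mathbb Z)$ such that $Vv=(0,\dots,0,1)$, $\|V^{\pm1}\|\le2^{b'-b}$, and*
$$F(u)=F'(u')+\sigma F(v),\qquad\text{where }(u',\sigma)=Vu.$$
*The function $F'$ is conic of height $2^{b'}$ on $\mathbb R^{m-1}$. It satisfies*
$$F'(z)=F\big(Qv+V^{-1}(z,0)\big)-QF(v)\quad\text{whenever }Q>2^{b+1}\|V^{-1}(z,0)\|.\tag{2}$$

**Proof.** Let $\eta=2^{-b-3}$. By [15, Proposition 1.39], we find in polynomial time $p\in\mathbb Z^m$ and an integer $q$ with
$$1\le q\le2^{m(m+1)/4}\eta^{-m},\qquad\|q\tilde u-p\|\le\eta.$$
For $\kappa$ large, $q2^{-b'}\le\eta$. So $p$ is within $2\eta$ of $qu/\|u\|$, and in particular $p\ne0$. Let $v$ be $p$ divided by the gcd of its entries. Some positive multiple of $u$ then lies in the open ball $\Omega$ of centre $v$ and radius $2^{-b-1}$.

Successive extended gcds on pairs of entries give $V$, with $\|V^{\pm1}\|\le(2\|v\|)^m$. This is at most $2^{b'-b}$ for $\kappa$ large.

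If two admissible forms $a,a'$ agree with $F$ at a point $y\in\Omega$, then
$$|(a-a')\cdot v|=|(a-a')\cdot(v-y)|<1.$$
So the integer $a\cdot v$ depends only on $y$. Its level sets form a finite partition of $\Omega$ into relatively closed sets. As $\Omega$ is connected, $a\cdot v=F(v)$ for every form used on $\Omega$.

On $\Omega-v$, the function $z\mapsto F(v+z)-F(v)$ thus agrees at each point with one of these forms. It is homogeneous along rays, and so extends to a conic function $F_v$ on $\mathbb R^m$ that uses only these forms. For fixed $z$, the function $\theta\mapsto F_v(z+\theta v)-\theta F(v)$ is continuous and takes finitely many values. Hence
$$F_v(z+\theta v)=F_v(z)+\theta F(v)\qquad(\theta\in\mathbb R).$$
Taking $\theta=1$ shows that $F_v=F$ on $\Omega$, and homogeneity gives $F_v(u)=F(u)$.

Put $F'(z)=F_v(V^{-1}(z,0))$. Since $u=V^{-1}(u',0)+\sigma v$, the decomposition follows. The height bound follows from the bound on $V^{-1}$, and (2) from the definition of $F_v$. ◀

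### 6.2 A cascade of scales

Fix $x$. Starting from $u^{(0)}=(x,1)$ and $\Phi_0$, we apply Lemma 13 repeatedly, with $B_i=n^{\kappa i}B$. This gives vectors $u^{(i)}\in\mathbb R^{n-i}$, conic functions $\Phi_i$ of height $2^{B_i}$, and data $v_i,V_i,\sigma_i$, such that
$$\Phi_0(x,1)=\sum_{i<n}\sigma_i\Phi_i(v_i).\tag{3}$$
If $u^{(i)}=0$, the terms from $i$ on, and all later vectors, are taken to be zero. By (2), the integer $\Phi_i(v_i)$ is computable from $N$ and $V_0,\dots,V_i$ in time $n^{O(n)}s^{O(1)}$.

We now specify how the approximations $\tilde u$ are obtained. Choose the following parameters, in this order:

- the least power of two $J\ge8n^2$;
- the least power of two $\Gamma\ge4n\cdot n!\,J^{n^2}$;
- a sufficiently large integer $K=n^{O(n)}B$;
- $\varepsilon=2^{-(n+1)K}/(16J)$;
- $\lambda=2^{-L}$, for a sufficiently large integer $L=n^{O(n)}B+e$.

A *seed* is a sequence $\omega=(j_i,j'_i)_{i<n}$ of elements of $\{1,\dots,J\}$. At stage $i$, write $m=n-i$. Let $\mu_i\in[0,\frac14]$ be a multiple of $2^{2-K}$ that encodes the list $V_0,\dots,V_{i-1}$, which is possible when $K$ is large enough. Put
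$$r_i=\Gamma\sum_{k=1}^{m}j_i^{\,k-1}u^{(i)}_k,\qquad y^{(i)}=(y_0,y_1,\dots,y_{m+1})=\lambda^{i+1}\big(r_i,\ u^{(i)},\ \mu_ir_i\big).$$
The number $\rho_i=|y_0|$ is the *scale* of stage $i$. When it is nonzero, the *digits* of the stage are
$$D_k=\lfloor\theta_k\rfloor,\qquad\theta_k=2^K\big(\tfrac12+y_k/\rho_i\big)+j'_i/J\qquad(1\le k\le m+1).$$
The stage is *good* if $u^{(i)}=0$, or if
$$|r_i|\ge4\|u^{(i)}\|\qquad\text{and}\qquad\operatorname{dist}(\theta_k,\mathbb Z)\ge\tfrac1{2J}\ \text{ for all }k.\tag{4}$$
At a good stage, $|y_k|\le\rho_i/4$ for all $k\ge1$.

At a good stage with $u^{(i)}\ne0$, the digits give each $y_k/\rho_i$ within $2^{-K}$. They therefore determine $\mu_i$. Since $\|u^{(i)}\|/|r_i|\ge1/(\Gamma nJ^n)$, they also give $u^{(i)}/\|u^{(i)}\|$ within $2^{-B_{i+1}}$, for $K$ large enough. We use this approximation in Lemma 13, which defines $V_i$ and the next stage. A seed is *good* if all its stages are good.

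▶ **Lemma 14.** *For every $x$, at least three quarters of the seeds are good.*

**Proof.** Fix the entries of the seed before stage $i$. Assume that the earlier stages are good and that $u^{(i)}\ne0$.

Any $m$ distinct values of $j_i$ give an invertible integer Vandermonde matrix. By Cramer's rule, its inverse has norm at most $\Gamma/4$. So at least one of these values satisfies the first condition in (4), and at most $n-1$ values violate it.

Given $j_i$, each $k$ excludes at most one value of $j_i'$, hence at most $n+1$ values in total. Stage $i$ thus fails with conditional probability at most $2n/J$. Summing over the stages gives at most $2n^2/J\le\frac14$. ◀

Fix a good seed. The *quantities of level $0$* are the coordinates of $y^{(0)}$. The *quantities of level $i+1$* are the coordinates of $y^{(i+1)}$, if $i+1<n$, together with
$$z_i=\lambda^{i+2}\sigma_i\Phi_i(v_i).$$
When $\rho_i>0$, each quantity $q$ of level $i+1$ has the form
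$$q=\sum_{k=1}^mc_k\,y^{(i)}_k.\tag{5}$$
The $c_k$ are dyadic. They are computable in time $n^{O(n)}s^{O(1)}$ from $N$, $\omega$, the name of $q$, and the digits of stage $i$ alone. This is the purpose of the coordinate $\mu_ir_i$, which passes the earlier matrices down to stage $i$.

Each $|c_k|/\lambda$ is at most $2^{n^{O(n)}B}$, with a bound independent of $L$. We choose $L$ so that $\sum_k|c_k|\le\varepsilon/2$. We require the same bound for the quantities of level $0$, viewed as linear forms in $(x,1)$. With $\rho_{-1}=1$, it follows that
$$|q|\le\tfrac\varepsilon2\,\rho_{i-1}\quad\text{for every quantity }q\text{ of level }i.\tag{6}$$

### 6.3 Four registers for all the scales

Each level borrows registers that still contain the much smaller data of the deeper levels, and restores them afterwards. This is an analog form of catalytic computation [7]. Step 3 below is the commutator used by Ben-Or and Cleve [4].

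▶ **Proposition 15.** *There is a blind recursive procedure, acting on four registers $P$ and a fixed set of scratch registers, with the following property. Let the seed be good, let $q$ be a quantity of level $i$, and suppose that $\|P\|\le\varepsilon\rho_{i-1}$. Then the procedure adds $q$ or $-q$, as requested, to a designated register of $P$, and leaves the other three unchanged. On every seed and input, it halts within $n^{O(n)}s^{O(1)}$ steps.*

**Proof.** At level $0$, the quantity is a known dyadic linear form in $(x,1)$. It is computed in one pass.

Consider level $i+1$, and write $y=y^{(i)}$. Call the designated register $X$ and the other three $S,W,Y$. We describe the addition of $q$; to subtract it, change the signs of the $c_k$.

Below, every addition of $\pm y_k$ is a recursive call at level $i$. Every operation in brackets is a protected call at scale $\rho=|S|$, and acts on $\bar X=X/\rho$, $\bar Y=Y/\rho$ and $\bar W=W/\rho$.

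1. $S\leftarrow S+y_0$.
2. For $k=1,\dots,m+1$:
   - $Y\leftarrow Y+y_k$;
   - [read $D_k$ from $\bar Y$, and add $2^{-kK}D_k$ to $\bar W$];
   - $Y\leftarrow Y-y_k$.
3. For $k=1,\dots,m$:
   - [read the digits from $\bar W$, compute $c_k$, and set $\bar X\leftarrow\bar X-c_k\bar Y$];
   - $Y\leftarrow Y+y_k$;
   - [read the digits from $\bar W$, compute $c_k$, and set $\bar X\leftarrow\bar X+c_k\bar Y$];
   - $Y\leftarrow Y-y_k$.
4. [Read the digits from $\bar W$, and subtract $\sum_k2^{-kK}D_k$ from $\bar W$].
5. $S\leftarrow S-y_0$.

No scratch register has to survive a recursive call. Levels, loop indices and names of registers are kept on the stacks of the blind program.

If $\rho_i=0$, then $y=0$, $q=0$ and $P=0$. By induction and Lemma 11(2), $P$ remains zero.

Suppose that $\rho_i>0$. We check the operations in order. From the end of step 1 until step 5, $\rho$ is the same at every protected call, and $|\rho-\rho_i|\le\varepsilon\rho_i$. The initial values of $\bar X,\bar Y,\bar W$ are at most $2\varepsilon$ in absolute value.

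*Reading from $\bar Y$.* In step 2, $\bar Y$ is within $3\varepsilon$ of $y_k/\rho_i$, and $3\varepsilon2^K<1/(4J)$. By (4), Lemma 12 applies to $\frac12+\bar Y+2^{-K}j_i'/J$ with $\delta=2^{-K}/(4J)$. It returns $D_k$, whatever the initial contents of the registers were.

*Reading from $\bar W$.* We may assume $K\ge4$, so that $0\le D_k\le\frac78 2^K$. After step 2, $\bar W$ is within $2\varepsilon$ of $\sum_k2^{-kK}D_k$. This sum is at most $\frac{14}{15}$ and is a multiple of the unit $2^{-(m+1)K}$. Moreover, $2\varepsilon$ is less than a quarter of that unit. Adding half a unit to a copy of $\bar W$ and applying Lemma 12 safely recovers all the digits.

*Bounds.* Throughout, $|\bar X|\le3\varepsilon$, $|\bar Y|\le\frac14+3\varepsilon$ and $|\bar W|\le1$. So Lemma 11(1) applies to each protected call, with a time bound $n^{O(n)}s^{O(1)}$ fixed in advance. By (6), we also have $\|P\|\le2\rho_i\le\varepsilon\rho_{i-1}$ at each recursive call. Hence the induction hypothesis applies, and no clipping occurs.

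*Result.* Round $k$ of step 3 changes $X$ by $-c_kY+c_k(Y+y_k)=c_ky_k$. By (5), the total change is $q$. The registers $Y$, $W$ and $S$ are restored exactly.

Each invocation makes at most $4n+4$ recursive calls and $O(n)$ protected calls, and the recursion has depth at most $n$. This gives the time bound. It holds for all seeds because the procedure is blind. ◀

### 6.4 Eliminating the bad seeds

**Proof of Theorem 5.** Given a seed $\omega$, do the following for $i=0,\dots,n-1$. Reset $P$ and the scratch registers, obtain $z_i$ by Proposition 15, and update an accumulator, initially zero, by $A\leftarrow\lambda A+z_i$.

For a good seed, (3) gives $A=\lambda^{n+1}2^eN(x)$ at the end. Doubling $(n+1)L-e$ times gives $N(x)$. For a bad seed, the same computation gives some number in $[-1,1]$. In both cases call the result $a_\omega$. It depends only on $N$, $\omega$ and $x$, so it can be recomputed whenever it is needed.

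There are $M=J^{2n}$ seeds. By Lemma 14, the $(M/2)$-th largest of the $a_\omega$ equals $N(x)$; medians are used for a similar purpose in [16]. The sum of the $k$ largest values is given by the standard formula [20]
$$\Sigma_k=\min_\omega\Big(k\,a_\omega+\sum_{\omega'}\mathrm{ReLU}(a_{\omega'}-a_\omega)\Big).$$
Indeed, every term is at least $\Sigma_k$, with equality when $a_\omega$ is the $k$-th largest value. Hence $N(x)=\Sigma_{M/2}-\Sigma_{M/2-1}$.

Two nested loops compute this with $O(M^2)$ evaluations and a fixed number of further registers. To avoid clipping, divide the values by the power of two $4M$, and undo the division at the end. The whole program is blind, is independent of $d$, and runs for $n^{O(n)}s^{O(1)}$ steps. Lemma 10 concludes the proof. ◀

## 7 Main Technical Statement 2: Proofs of Theorem 7 and Corollary 8

The argument is modelled on shrinkage under random restrictions [23], with directional derivatives in place of restrictions. Iterated directional derivatives are classical in nonsmooth analysis [19], and passing to the homogeneous part of a network at the origin is used in [12]. What shrinks here is the rank of an interval of gates.

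### 7.1 Differentiating a circuit

Write a circuit as $p=Ax+b+Cg$, where $C$ is strictly lower triangular. For an interval $I$ of consecutive gates, let $I^-$ be the set of gates before it. The *rank of $I$* is the rank of
$$E_I=\big[\,A_I\ \big|\ C_{I,I^-}\big].$$
It counts the independent linear forms through which $I$ sees the input and the past. A single gate has rank at most $1$. The rank of the union of two adjacent intervals is at most the sum of their ranks. A linear substitution $x=\iota(x')$ increases neither the ranks nor the memory.

For a circuit $G$ and a point $v$, let $G_v(u)=\lim_{\theta\downarrow0}(G(v+\theta u)-G(v))/\theta$. As $G$ is piecewise affine, the quotient is constant for small $\theta>0$.

▶ **Lemma 16** (Rank decreases under differentiation). *Let $G$ have memory at most $w$.*

1. *The function $G_v$ is computed by a circuit without biases whose gates are those with $p_t(v)=0$, in the same order. Its memory is at most $w$. What remains of an interval $I$ has rank at most that of $I$.*
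2. *Suppose that $G$ has no biases and that $\operatorname{rank}E_I>\operatorname{rank}C_{I,I^-}$. Then there is a proper linear subspace $X_I$ such that the rank of $I$ decreases strictly whenever $v\notin X_I$.*

*In particular, part 2 applies to every interval of rank greater than $w$ in a circuit without biases.*

**Proof.** Let $\dot p,\dot g$ be the derivatives at $v$ in direction $u$. They satisfy $\dot p=Au+C\dot g$. Moreover, $\dot g_t$ equals $\dot p_t$, $0$ or $\mathrm{ReLU}(\dot p_t)$, according to whether $p_t(v)$ is positive, negative or zero. Call the gates of the last kind *survivors*.

Write $\dot g=D\dot p+\zeta$, where $D$ is the diagonal indicator matrix of $\{t:p_t(v)>0\}$, and $\zeta$ contains the outputs of the survivors and zeros elsewhere. For any interval $I$, solving the triangular system gives
$$\dot p_I=L\big(E_I(u,\dot g_{I^-})+C_{I,I}\,\zeta_I\big),\qquad L=(\mathrm{Id}-C_{I,I}D_I)^{-1}.\tag{7}$$
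With $I$ the set of all gates, the surviving rows of (7) define the new circuit.

For a general $I$, the vector $\dot g_{I^-}$ is a linear function of $(u,\zeta_{I^-})$. The coefficient matrix of $\zeta_{I^-}$ in (7) therefore factors through $C_{I,I^-}$. Taking for $I$ the gates after a cut proves the memory bound.

Let $L_0$ consist of the surviving rows of $L$. By (7), the new matrix of the interval is $L_0E_IS$ for some matrix $S$. This completes part 1.

Now suppose that there are no biases, and put $\xi=(v,g_{I^-}(v))$. Since $g(v)=Dp(v)$, the same triangular system gives $p_I(v)=LE_I\xi$. The surviving entries of $p_I(v)$ vanish, so
$$L_0E_I\xi=0.$$
If $E_I\xi\ne0$, then $L_0$ annihilates a nonzero vector in the image of $E_I$. Hence $\operatorname{rank}(L_0E_I)<\operatorname{rank}E_I$.

If $E_I\xi=0$, then $v$ lies in
$$X_I=\{x:\ A_Ix\in\operatorname{Im}C_{I,I^-}\}.$$
This subspace does not depend on $v$. It is proper, since otherwise $E_I$ and $C_{I,I^-}$ would have the same rank. ◀

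### 7.2 Deep cones

A *cone* is a closed set that contains $0$ and is invariant under positive scaling. It need not be convex. Its *tangent cone* at $v$ is
$$Z^v=\{u:\ v+\theta u\in Z\text{ for all small }\theta>0\}.$$
If $G$ decides $Z$ near a boundary point $v$, then $G(v)=0$ by continuity, and so $G_v$ decides $Z^v$ everywhere.

▶ **Definition 17** (Deep cone). *A cone $Z$ is* $0$-deep *if it is not of the form $\{\ell\le0\}$ for a linear form $\ell$, possibly zero. It is* $(h+1)$-deep *if there is a finitely supported probability distribution on its boundary such that:*

- *every proper linear subspace has probability at most $1/2$;*
- *for each $v$ in the support, there is a linear map $\iota$ such that $\iota^{-1}(Z^v)$ is $h$-deep.*

Taking tangent cones at boundary points and taking linear preimages both preserve the form $\{\ell\le0\}$. So every $h$-deep cone is $0$-deep.

▶ **Proposition 18.** *Let $w\ge1$. A circuit with memory at most $w$ that decides an $h$-deep cone near the origin has at least $(5/4)^{h/(8w)-2}$ gates.*

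**Proof.** Differentiate at the origin, which is a boundary point. By Lemma 16, we may assume that the circuit has no biases and decides the cone everywhere. It has $T\ge1$ gates, since the cone is $0$-deep.

Put $r=\lceil\log_{5/4}T\rceil$, and suppose for contradiction that $h\ge8wr+2w$.

A *move* draws $v$ as in Definition 17, differentiates the circuit at $v$, and substitutes $\iota$. It preserves the memory bound, and the resulting circuit decides the next cone of Definition 17. So $h$ moves are available.

We maintain a partition of the gates into $\nu$ consecutive intervals, possibly empty, each of rank at most $2w$. Initially these are the $T$ single gates. Call an interval *heavy* if its rank exceeds $w$.

Suppose that $\nu\ge2$, and make $8w$ random moves. By Lemma 16, whenever an interval is heavy, the next move lowers its rank with conditional probability at least $1/2$. There can be at most $w$ such decreases. The expected number of moves before which a given interval is heavy is therefore at most $2w$. If it is still heavy at the end, this number is $8w$. By Markov's inequality, that happens with probability at most $1/4$.

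Fix an outcome in which at most $\lfloor\nu/4\rfloor$ intervals remain heavy. Form $\lfloor\nu/2\rfloor$ disjoint pairs of adjacent intervals, and merge every pair with no heavy member. The merged intervals have rank at most $2w$. The number of merges is at least
$$\lfloor\nu/2\rfloor-\lfloor\nu/4\rfloor\ge\nu/5.$$
Thus $8w$ moves reduce the number of intervals to at most $4\nu/5$.

After at most $r$ such rounds, a single interval $I$ remains, of rank at most $2w$. No gate precedes it, so Lemma 16(2) applies as long as its rank is positive. Choosing $v\notin X_I$ each time, we reach rank zero in at most $2w$ further moves. Then $A=0$, all gates vanish identically, and the output is linear. This is impossible, because the cone it decides is $0$-deep.

Therefore $h<8w(r+1)<8w(\log_{5/4}T+2)$. ◀

### 7.3 Two deep cones

**Proof of Theorem 7.** By Proposition 18, it suffices to bound the depth of the two cones.

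*The cone $Z_d$ is $(d-1)$-deep.* The cone $Z_1=\{0\}$ is $0$-deep. For $d\ge2$, draw
$$v=(\eta_1,\dots,\eta_{d-1},1)$$
with independent uniform signs $\eta_i$. A nonzero linear form vanishes at $v$ with probability at most $1/2$. Indeed, if it involves some $\eta_i$, it cannot vanish for both values of that sign when the others are fixed. If it involves none, it never vanishes.

For small $u$,
$$F_d(v+u)=F_{d-1}(\eta_1u_1-u_d,\dots,\eta_{d-1}u_{d-1}-u_d).$$
With $\iota(z)=(\eta_1z_1,\dots,\eta_{d-1}z_{d-1},0)$, we get $\iota^{-1}(Z_d^v)=Z_{d-1}$. Finally, $v\in Z_d$ and $Z_{d-1}\ne\mathbb R^{d-1}$, so $v$ is a boundary point. The claim follows by induction.

*The cone $\mathcal L_d$ is $h$-deep for $h=\lfloor(d-1)/2\rfloor$.* It is generated by the vectors $\gamma(j)=(1,j,\dots,j^{d-1})$ for $1\le j\le2d$. Any $d$ of them are independent. For a set $S$ of $k\le h$ indices, let $\mathcal L_S$ be the image of $\mathcal L_d$ in $\mathbb R^d/\operatorname{span}\gamma(S)$. We show by descending induction on $k$ that $\mathcal L_S$ is $(h-k)$-deep.

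The polynomial $\prod_{i\in S}(t-i)^2$ has degree at most $d-1$. Its coefficients define a linear form $\ell_S$ that vanishes on $\gamma(S)$ and is positive on the other generators. Hence $\mathcal L_S$ contains no line. Its ambient space has dimension $d-k\ge2$, so it is $0$-deep. This settles the case $k=h$.

For $k<h$, let $v$ be the image of $\gamma(j)$, with $j$ uniform outside $S$. A proper subspace contains at most $d-k-1$ of these $2d-k$ vectors, which is fewer than half. The form $\ell_{S\cup\{j\}}$ supports $\mathcal L_S$ at $v$, so $v$ is a boundary point. The tangent cone there is $\mathcal L_S+\mathbb Rv$. Its restriction to a complement of $\mathbb Rv$ is linearly isomorphic to $\mathcal L_{S\cup\{j\}}$. This completes the induction. ◀

**Proof of Corollary 8.** Let the reader have $w$ registers and $k$ neurons, and let it run for $T$ steps. Apply Lemma 9, and translate the centre of the cube to the origin. We obtain a circuit with $kT$ gates and memory at most $w+k$ that decides $Z_d$ near the origin. Both $w$ and $k$ are constants, so Theorem 7 gives the claim. ◀

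▶ Remark 19 (Smooth operations do not help). Consider a computation on $w$ registers in which each step either applies ReLU to one register or applies an arbitrary differentiable function of all the registers and all the inputs. Suppose that it computes $F_d$ exactly near the origin. By the chain rule, its directional derivative at the origin is a circuit with memory at most $w$ and no more ReLU gates. This circuit computes $F_d$, since $F_d$ is positively homogeneous. So the bound of Theorem 7 on the number of ReLU operations holds even when products, sigmoids and softmax are free.

## 8 Conclusion

A single finite ReLU network is universal in every dimension. It approximates with polynomial overhead and an optimal order of passes. It also reproduces every dyadic network exactly, with an overhead whose dependence on the dimension lies between $2^{\Omega(d)}$ and $2^{O(d\log d)}$. The lower bound applies to all ReLU computations with little memory, and in particular to linear programming.

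We leave the following questions open.

1.) What is the exact tradeoff? For constant memory, our bounds differ by a factor $\log d$ in the exponent. For larger memory, we do not know whether every dyadic network of size $s$ has an equivalent circuit with memory $O(w)$ and $2^{O(d/w)}s^{O(1)}$ gates.

2.) How many registers does a universal reader need? Our construction uses an absolute constant number, which we have not tried to minimize.

3.) Does random access help approximation? Proposition 4 forces $\Omega(d^2)$ head movements on a cyclic reader with a bounded number of registers. We do not know whether $o(d^2)$ accesses suffice when the coordinates may be read in any order.
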